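# The NPMLE for Multivariate Current Status Data with a Common Monitoring Time: Limit Distribution and Limit of the Set of Maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several lifetimes are inspected at one common random time, and it is recorded which of them have ended. Assume that the state probabilities, the transition rates and the monitoring density are continuous and positive. We show that, at interior points and in every fixed dimension, the nonparametric maximum likelihood estimator (NPMLE) of the identifiable part of the joint distribution converges at rate $n^{-1/3}$. We find its limit distribution, which is not normal. Both results hold for general progressive processes with finitely many states.

For bounded lifetimes with a joint density, monitored over their whole range, we also find the limit of the set of all maximizers. With two or more lifetimes and a density bounded away from zero, it is a proper subset of the identified set, and it can exclude the true distribution. Log-likelihood level sets have the same limit when the cutoff is $o(n^{1/3})$. They converge to the identified set when the cutoff is $o(n)$ and of larger order than $n^{1/3}$.

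**Keywords and Phrases:** Common Monitoring Time, Current Status, Limit Distribution, Multistate Model, Nonparametric Maximum Likelihood Estimation, Partial Identification.

**AMS Classification:** 62G20; 62N01; 62H12.

## 1 Introduction

Current status data on several lifetimes often come from a single inspection, as when one serum sample is tested for several infections. Wang and Ding (2000) and Ding and Wang (2004) studied association and independence for two lifetimes. Jewell, van der Laan and Lei (2005) showed that only the two margins and the diagonal of the joint distribution function are identifiable. They estimated smooth functionals of these curves from reduced univariate data.

Deng (2009) considered the full NPMLE for $d$ lifetimes that share monitoring times in groups. For a single time, that paper gives the Hellinger bound $O_p(n^{-(1+d)^2/(2+4d+6d^2)})$ and concludes that the rate deteriorates with $d$. It also states consistency for the whole distribution function, and asks whether the NPMLE is asymptotically normal. When the time is shared, consistency can concern only the identifiable part. Two questions therefore remain: what is the limit law of that part, and to what does the rest of the estimator converge?

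Pointwise limits are known for one lifetime (Groeneboom and Wellner, 1992) and for competing risks (Groeneboom, Maathuis and Wellner, 2008a, 2008b; see Malov, 2019, for a uniform rate). In those models every state probability is monotone, and the proofs rely on this. With several lifetimes, the probability that exactly a given set has failed rises and falls, and the constraints couple all $2^d$ probabilities. To our knowledge, no pointwise limit has been obtained in this case. The design with a separate time for each lifetime is a different problem; see Gao and Wellner (2013) and Groeneboom (2013).

As to the second question, multivariate NPMLEs are not unique (Gentleman and Vandal, 2002), and one might hope that together they estimate the identified set. In partially identified models, however, exact optimizers can form too small a set, and level sets are used instead (Manski and Tamer, 2002; Chernozhukov, Hong and Tamer, 2007). Chen, Roth and Spiess (2026) study a finite population model in which maximum likelihood selects an endpoint of the Fréchet–Hoeffding bounds.

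This paper answers both questions for a common monitoring time, under the smoothness and positivity conditions of Section 2. The answers are linked. The local limit process makes only one type of transition at a time. This forces asymptotically the same transition rates on all maximizers, although these rates are not identifiable.

Section 2 gives the notation and assumptions. Section 3 describes the NPMLE and the equations for its limit. The theorems are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 Notation and Assumptions

In the *lifetime model*, $\boldsymbol X=(X_1,\dots,X_d)$ has distribution function $F_0$ on $[0,M]^d$, and its state at time $t$ is $Z(t)=\{k:X_k\le t\}$. We observe $n$ independent copies $(C_i,Z_i)$ of $(C,Z(C))$, where $C\sim G$ is independent of $\boldsymbol X$. The states are the subsets of $\boldsymbol D=\{1,\dots,d\}$, ordered by inclusion. We write $\mu_F$ for the measure induced by $F$.

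More generally, let the states form a finite partially ordered set $S$ with at least two elements. An *edge* is a pair $e=(D,D')$ with $D<D'$ and no state in between. We assume that the resulting graph is connected. With $\mathbf 1_D$ the unit vectors of $\mathbb R^S$, put
$$b_e=\mathbf 1_{D'}-\mathbf 1_D,\qquad V=\Big\{u\in\mathbb R^S:\sum_Du_D=0\Big\},\qquad K=\Big\{\sum_e a_eb_e:a_e\ge0\Big\}.$$
The $b_e$ span $V$, and interiors are taken in $V$.

Let $\mathcal P$ be the class of right-continuous functions $\phi$ from $\mathbb R$ to the probability vectors on $S$ such that $\phi(t)-\phi(s)\in K$ for $s<t$. It contains the *occupation function* $t\mapsto(P\{Z(t)=D\})_{D\in S}$ of every nondecreasing right-continuous process, Markov or not. In the lifetime model, the occupation function of $F$ is denoted by $\phi_F$.

A *flow* of $\phi$ is a family $J=(J_e)$ of nonnegative measures with
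$$\phi(t)-\phi(s)=\sum_eb_eJ_e(s,t].$$
A flow always exists: apply a Borel right inverse of $a\mapsto\sum a_eb_e$, $a\ge0$, to the density of $d\phi$ with respect to its variation. It need not be unique if the graph has a cycle, as it does for $d\ge2$.

Let $\rho$ be the linear functional for which $\rho(\mathbf 1_D)$ is the number of edges in a longest chain ending at $D$. Then $\rho(b_e)\ge1$, with equality in the lifetime model. Hence, with $|\cdot|$ the Euclidean norm and TV the total variation,
$$\mathrm{TV}_{[a,b]}(\phi)\le\sqrt2\sum_eJ_e(a,b]\le\sqrt2\,\rho(\phi(b)-\phi(a))\le A|\phi(b)-\phi(a)|. \tag{2.1}$$
Here and below, $A$ is a positive constant that may change at each occurrence and does not depend on $n$. The definition of a flow and (2.1) apply to every right-continuous function with increments in $K$.

Our assumptions refer to an open interval $I$.

**(A1)** The $(C_i,Z_i)$ are independent and identically distributed, and $P(Z_i=D\mid C_i=t)=\phi_{0D}(t)$ with $\phi_0\in\mathcal P$.

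**(A2)** On $I$, $G$ has a continuous positive density $g$.

**(A3)** On $I$, $\phi_0$ is continuously differentiable with positive coordinates, and $\phi_0'(t)\in\operatorname{int}K$.

For results on the whole joint distribution we assume the following.

**(L)** The lifetime model holds, $F_0$ has a density $f_0$, $P(0<C<M)=1$, and (A1)–(A3) hold with $I=(0,M)$.

The last part of (A3) holds when $\phi_0'(t)$ is a combination of all the $b_e$ with positive coefficients. In the lifetime model, the true rate $j_e^0(t)$ of crossing $e=(D,D\cup\{k\})$ is the integral of $f_0$ over
$$\{x_k=t,\ \ x_i\le t\text{ for }i\in D,\ \ x_i>t\text{ for the other }i\},$$
and $\phi_0'=\sum_ej^0_eb_e$. Thus (A3) is automatic if $f_0$ is continuous and positive on $[0,M]^d$.

## 3 NPMLE of $F(\boldsymbol x)$

The log-likelihood is $l_n(\phi)=\sum_{i=1}^n\log\phi_{Z_i}(C_i)$. It attains its maximum over $\mathcal P$ by finite-dimensional compactness, and $\hat\phi_n$ denotes any maximizer. Estimators and their flows are taken to be measurable functions of the data. No other rule for choosing them is imposed.

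In the lifetime model, a *route* is a permutation $\sigma$ of $\boldsymbol D$ together with times $0\le t_1\le\dots\le t_d\le M$. Its lifetimes are $x_{\sigma(k)}=t_k$. At time $t_k$ it crosses the edge $e_k$ from $\{\sigma(1),\dots,\sigma(k-1)\}$ to $\{\sigma(1),\dots,\sigma(k)\}$. Thus a route is a lifetime vector with its ties broken. The routes form a compact space $\Gamma$. The flow of a measure $\Lambda$ on $\Gamma$ is
$$J_e(B)=\Lambda\{\text{the route crosses }e\text{ at a time in }B\}.$$

**Lemma 3.1.** *A family $J$ of finite measures on $[0,M]$ is the flow of a measure of mass $m$ on $\Gamma$ if and only if*
$$\phi(t)=m\mathbf 1_\emptyset+\sum_eb_eJ_e[0,t]$$
*has nonnegative coordinates for all $t$ and $\phi(M)=m\mathbf 1_{\boldsymbol D}$. In that case $\phi_D(t)$ is the mass of the routes with $Z(t)=D$.*

Call $J$ *admissible* if this holds with $m=1$. Let $\mathcal F(J)$ be the set of lifetime distribution functions of the probability measures on $\Gamma$ with flow $J$. Its members all have the same likelihood.

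Applying the lemma to step functions shows that every $\phi\in\mathcal P$ agrees at the $C_i\in(0,M)$ with some $\phi_F$. Maximizing over all distribution functions on $[0,M]^d$ is therefore the same as maximizing over $\mathcal P$. For $\kappa\ge0$ put
$$\mathcal M_n(\kappa)=\{F:l_n(\phi_F)\ge l_n(\hat\phi_n)-\kappa\},\qquad \mathcal I=\{F:\phi_F=\phi_0\}.$$
Then $\mathcal M_n(0)$ is the set of all NPMLEs, and $\mathcal I$ is the identified set.

We next give the limiting form of the likelihood equations, for general $S$. Fix a positive probability vector $p$, a vector $v\in\operatorname{int}K$ and a number $g>0$. On $V$ use the Fisher inner product $\langle u,w\rangle=\sum_Du_Dw_D/p_D$. Let $W$ be a two-sided Brownian motion in $V$ with $W(0)=0$ and covariance $g^{-1}\{\operatorname{diag}(p)-pp^T\}$ per unit time. We seek functions $\Theta,Q:\mathbb R\to V$ and locally finite nonnegative measures $N_e$ such that
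$$\Theta(s')-\Theta(s)=\sum_eb_eN_e(s,s'],\qquad Q(s)=Q(0)+W(s)-\int_0^s\{\Theta(r)-vr\}\,dr, \tag{3.1}$$
$$\langle Q(s),b_e\rangle\ge0\ \text{ for all }s,\qquad\int\langle Q,b_e\rangle\,dN_e=0,\qquad\text{for every }e, \tag{3.2}$$
$$Q(s)=o(|s|)\quad\text{as }|s|\to\infty. \tag{3.3}$$
For one lifetime, these equations describe the slope of the greatest convex minorant of Brownian motion with parabolic drift. For competing risks, (3.2) becomes conditions (i) and (ii) in Theorem 1.7 of Groeneboom, Maathuis and Wellner (2008b).

## 4 Asymptotic Properties of NPMLE

We begin with the identifiable part.

**Theorem 4.1.** *Assume (A1)–(A3), and let $I_0\subset I$ be a compact interval. There are events $\Omega_n$, which almost surely occur for all large $n$, such that*
$$P\big(\Omega_n\cap\{n^{1/3}|\hat\phi_n(t)-\phi_0(t)|>z\}\big)\le Ae^{-z^3/A}\qquad(t\in I_0,\ z>0).$$
*Moreover, $\sup_{I_0}|\hat\phi_n-\phi_0|=O\{(\log n/n)^{1/3}\}$ almost surely.*

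**Theorem 4.2.** *(a) For almost every path of $W$, the system (3.1)–(3.3) has a solution. The pair $(\Theta,N)$ is unique and is a measurable function of $W$, and $N$ is the only flow of $\Theta$. The process $\Theta(s)-vs$ and the measures $N_e$ are stationary. The numbers*
$$\Phi_e(p,v)=E\,N_e(0,1]$$
*are finite, do not depend on $g$, and satisfy $\sum_e\Phi_e(p,v)b_e=v$.*

*(b) Assume (A1)–(A3), fix $t\in I$, and take $(p,v,g)=(\phi_0(t),\phi_0'(t),g(t))$. Then, jointly for any finite set of values of $s$,*
$$n^{1/3}\{\hat\phi_n(t+sn^{-1/3})-\phi_0(t)\}\to_d\Theta(s).$$

*(c) If $\lambda$ is linear and $\lambda(v)\ne0$, then $\lambda(\Theta(0))$ has a symmetric density, and $P\{|\lambda(\Theta(0))|>z\}\le Ae^{-z^3/A}$. In particular, it is not normal.*

**Remarks**

(i) Part (c) covers every margin, and more generally $P(X_k\le t\text{ for all }k\in D)$ for $D\neq\emptyset$. Indeed, the corresponding $\lambda$ is nonnegative on $K$ and not identically zero there, so $\lambda(v)>0$. Thus Deng's question on pointwise normality has a negative answer for a common monitoring time. On compact subintervals of $I$, the dimension and the copula affect the limit law but not the rate.

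(ii) Split the sample into $k$ parts of equal size, and let $\lambda$ be as in (c). The range of the $k$ estimates of $\lambda(\phi_0(t))$ covers the true value with probability tending to $1-2^{1-k}$. This is the HulC interval of Kuchibhotla, Balakrishnan and Wasserman (2024), and it needs no estimate of $p$, $v$ or $g$.

We turn to the part that is not identifiable. Define
$$j_e^*(t)=\Phi_e(\phi_0(t),\phi_0'(t)),\qquad J_e^*(dt)=j_e^*(t)\,dt\qquad(t\in I).$$
The cutoffs $\kappa_n\ge0$ below are nonrandom.

**Theorem 4.3.** *Assume (A1)–(A3). Let $\tilde\phi_n\in\mathcal P$ satisfy $l_n(\tilde\phi_n)\ge l_n(\hat\phi_n)-\kappa_n$ with $\kappa_n=o(n^{1/3})$, and let $\tilde J_n$ be any flow of $\tilde\phi_n$. Then $\tilde J_{n,e}(a,b]\to J^*_e(a,b]$ in probability for every edge $e$ and every $[a,b]\subset I$.*

Under (L), $J^*$ is admissible, because $\sum_ej_e^*b_e=\phi_0'$. Put $\mathcal F^*=\mathcal F(J^*)$. This is a nonempty subset of $\mathcal I$, and it does not depend on $G$. Let $d_H$ be the Hausdorff distance induced by the supremum norm on distribution functions. Convergence of random sets is understood in outer probability.

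**Theorem 4.4.** *Assume (L).*

*(a) If $\kappa_n=o(n^{1/3})$, and in particular if $\kappa_n=0$, then $d_H(\mathcal M_n(\kappa_n),\mathcal F^*)\to0$ in probability.*

*(b) If $\kappa_n/n^{1/3}\to\infty$ and $\kappa_n/n\to0$, then $d_H(\mathcal M_n(\kappa_n),\mathcal I)\to0$ in probability.*

Lack of identifiability implies that no rule for selecting a maximizer is always consistent. Part (a) gives more: even a rule that knows $F_0$ may have no consistent maximizer to select.

**Corollary 4.1.** *Assume (L) and $\kappa_n=o(n^{1/3})$.*

*(a) If $j^0=j^*$ almost everywhere, then $F_0\in\mathcal F^*$. Otherwise there are a rectangle $R$ and an $\epsilon>0$ such that*
$$P\{\mu_F(R)\le\mu_{F_0}(R)-\epsilon\ \text{ for all }F\in\mathcal M_n(\kappa_n)\}\to1 .$$

*(b) Let $d\ge2$ and $\inf f_0>0$. The densities*
$$f_0(\boldsymbol x)+a\sin\{2\pi(x_2-x_1)/M\},\qquad|a|<\inf f_0,$$
*all give the same distribution of the data. The second alternative of (a) holds for all of them with at most one exception. In particular, $\mathcal F^*\ne\mathcal I$.*

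Under the second alternative, a profile likelihood interval for $\mu_{F_0}(R)$ with any fixed critical value has coverage tending to zero. For paired lifetimes with equal margins, the limit is explicit.

**Corollary 4.2.** *Assume (L), $d=2$ and $\kappa_n=o(n^{1/3})$, and suppose that both margins of $F_0$ equal $F_1$. Then, uniformly in $(s,t)$ and in probability,*
$$\sup_{F\in\mathcal M_n(\kappa_n)}F(s,t)\to\min\Big\{F_1(s),\,F_1(t),\,\frac{F_0(s,s)+F_0(t,t)}2\Big\}.$$
*Also, $\mu_F\{x_1<x_2\}$ and $\mu_F\{x_2<x_1\}$ are at most $\frac12+o_p(1)$, uniformly over $\mathcal M_n(\kappa_n)$.*

For uniform margins, this limit is the diagonal copula of Fredricks and Nelsen (1997). As an example, take $f_0=1+0.9\sin\{2\pi(x_2-x_1)\}$ on the unit square. Then $F_0(\frac14,\frac12)=\frac18+0.9/(2\pi^2)\approx0.171$, while the largest value given by any NPMLE tends to $5/32\approx0.156$. Likewise $P(X_1<X_2)\approx0.643$, while no NPMLE gives more than $\frac12+o_p(1)$.

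## 5 Concluding Remarks

Under our assumptions, the identifiable part of the joint distribution is estimated at interior points at the univariate rate, whatever the number of lifetimes. The likelihood also asymptotically fixes the transition rates, at values that need not be the true ones. For competing risks the graph is a tree, the flow is unique, and this effect cannot occur. With several lifetimes, the spread of the maximizers should not be used to bound the joint distribution. Level sets with a cutoff such as $n^{1/2}$ estimate the sharp bounds consistently.

We have not found a general closed form for $\Phi$. Cutoffs of exact order $n^{1/3}$, rates at the endpoints of $I$, and designs with several monitoring times are not treated here.

## A Appendix

Write $h=n^{-1/3}$, $\hat\phi=\hat\phi_n$ and $u=\hat\phi-\phi_0$. Let $P$ and $\mathbb P_n$ be the true and empirical laws of $(C_i,Z_i)$. A vector function $\psi$ is identified with the function $(c,D)\mapsto\psi_D(c)$, and operations on vectors are coordinatewise.

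Let $I_1\subset I$ be a compact interval containing $I_0$ in its interior. Choose $\gamma\in(0,1]$ such that
$$\phi_0'(t)+w\in K\qquad(t\in I_1,\ w\in V,\ |w|\le\gamma).$$
For an interval $B$, let $\omega_n(B)$ be the supremum of $|(\mathbb P_n-P)(B'\times\{D\})|$ over states $D$ and intervals $B'\subset B$. Integration by parts gives
$$|(\mathbb P_n-P)(\psi1_B)|\le A\,\omega_n(B)\{\sup\nolimits_B|\psi|+\mathrm{TV}_B(\psi)\}. \tag{A.1}$$
By the Glivenko–Cantelli and Donsker theorems, $\omega_n(\mathbb R)$ tends to zero almost surely and is $O_p(n^{-1/2})$.

**Lemma A.1.** *If $B\subset I_1$ has length at most $2r$, then $E\omega_n(B)^2\le Ar/n$, and $P\{\omega_n(B)>y\}\le Ae^{-ny^2/(Ar)}$ for $0<y\le r$.*

*Proof.* Fix $D$, and let $\nu$ count the observations in $B\times\{D\}$. It is binomial with mean $nq\le Anr$. The contribution of $D$ to $n\omega_n(B)$ is at most $|\nu-nq|+2\nu\Delta$, where $\Delta$ is the Kolmogorov distance between the empirical and true conditional laws of these observations.

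The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\nu\Delta>x\mid\nu)\le2e^{-2x^2/\nu}$, and the moment bound follows. By Bernstein's inequality, $|\nu-nq|\le ny/2$ except with probability $2e^{-ny^2/(Ar)}$. On that event $\nu\le Anr$, and we take $x=ny/4$. ∎

**Lemma A.2.** *If $\kappa_n=o(n)$, then almost surely $\phi\to\phi_0$ in $L_2(G)$ and locally uniformly on $I$, uniformly over the $\phi\in\mathcal P$ with $l_n(\phi)\ge l_n(\hat\phi)-\kappa_n$.*

*Proof.* Put $\phi^\epsilon=(\phi+\epsilon)/(1+|S|\epsilon)$. For fixed $\epsilon>0$, (2.1) and (A.1) give, uniformly and almost surely,
$$P\log\phi^\epsilon=\mathbb P_n\log\phi^\epsilon+o(1)\ge\mathbb P_n\log\phi_0-|S|\epsilon+o(1)=P\log\phi_0-|S|\epsilon+o(1).$$
Pinsker's inequality yields $\int|\phi^\epsilon-\phi_0|^2dG\le2|S|\epsilon+o(1)$. Let $\epsilon\downarrow0$.

For fixed $\eta>0$, every subinterval of $I_1$ of length $\eta$ then eventually contains a point where $|\phi-\phi_0|\le\eta$. Between such points, (2.1) bounds the error by $A\eta$. ∎

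### The proof of Lemma 3.1

Necessity and the last assertion hold route by route. For sufficiency, fix a state $D\ne\emptyset,\boldsymbol D$. Its incoming and outgoing flows are measures on pairs (edge, time). They have equal mass, and their cumulative masses at time $t$ differ by $\phi_D(t)\ge0$. Under the quantile coupling of their time marginals, departure therefore never precedes arrival.

Attach the edges using their conditional laws given the times. This gives a kernel that carries the incoming flow of $D$ to its outgoing flow. Start from the outgoing flow of $\emptyset$, which has mass $m$, and apply these kernels in succession. By induction on $|D|$, the resulting measure on $\Gamma$ has flow $J$. ∎

### The proof of Theorem 4.1

We use a comparison and decay argument of the kind familiar from regularity theory for variational integrals (Giaquinta, 1983).

*Step 1: a competitor.* Let $[a,b]\subset I_1$. Let $m>0$ satisfy $m\ge\max(|u(a)|,|u(b)|)$ and $\ell:=m/\gamma\le(b-a)/2$. Define $\bar\phi=\hat\phi$ outside $[a,b]$, and on $[a,b]$ put
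$$\bar\phi(c)=\phi_0(c)+u(a)\Big(1-\frac{c-a}\ell\Big)_++u(b)\Big(1-\frac{b-c}\ell\Big)_+. \tag{A.2}$$
This function agrees with $\hat\phi$ at $a$ and $b$, and its derivative on $[a,b]$ lies in $K$ by the choice of $\gamma$.

Suppose that $\hat\phi,\bar\phi\ge\phi_0/2$ on $[a,b]$. Then $\bar\phi\in\mathcal P$. Let $\psi=\log(\hat\phi/\bar\phi)$ on $[a,b]$ and $\psi=0$ elsewhere. The chi-square and Pinsker bounds for the Kullback–Leibler divergence give
$$P\psi=\int_a^b\{\mathrm{KL}(\phi_0,\bar\phi)-\mathrm{KL}(\phi_0,\hat\phi)\}\,dG\le Am^3-A^{-1}\int_a^b|u|^2. \tag{A.3}$$

*Step 2: halving the scale.* For $t\in I_0$ and $r\le r_0$ put
$$H(r)=r^{-3}\int_{t-r}^{t+r}|u|^2,$$
where $r_0\le1$ is small enough that these intervals lie in $I_1$. Suppose that $H(r)\le\gamma^2/8$, and let $m=r\sqrt{2H(r)}$. There are $a\in[t-r,t-r/2]$ and $b\in[t+r/2,t+r]$ with $|u(a)|,|u(b)|\le m\le\gamma r/2$. By (2.1),
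$$\sup\nolimits_{[a,b]}|u|+\mathrm{TV}_{[a,b]}(\hat\phi)\le A_1r \tag{A.4}$$
for a constant $A_1\ge1$ that does not depend on $r_0$. Decrease $r_0$ so that $2A_1r_0$ is below every coordinate of $\phi_0$ on $I_1$.

If $m>0$, Step 1 now applies, and $\psi$ has supremum and variation at most $Ar$. Since $\hat\phi$ is a maximizer, $\mathbb P_n\psi\ge0$. By (A.1) and (A.3),
$$H(r/2)\le A_2\big\{H(r)^{3/2}+r^{-2}\omega_n([t-r,t+r])\big\} \tag{A.5}$$
with a constant $A_2\ge1$. If $m=0$, this is trivial.

*Step 3: iteration.* Choose $0<\epsilon\le\gamma^2/8$ with $A_2\sqrt\epsilon\le1/2$. Put $\delta=\epsilon/(2A_2)$, $r_k=2^{-k}r_0$ and
$$\Omega_n=\Big\{\int_{I_1}|u|^2\le\epsilon r_0^3\Big\}.$$
By Lemma A.2, almost surely $\Omega_n$ occurs for all large $n$. On $\Omega_n$ we have $H(r_0)\le\epsilon$. Hence $|u|\le A_1r_0$ and $\hat\phi\ge\phi_0/2$ on $I_0$.

If also $\omega_n([t-r_i,t+r_i])\le\delta r_i^2$ for all $i<k$, then (A.5) gives $H(r_k)\le\epsilon$ by induction, and (A.4) gives $|u(t)|\le A_1r_k$. By Lemma A.1, when $nr_k^3\ge1$,
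$$P(\Omega_n\cap\{|u(t)|>A_1r_k\})\le\sum_{i<k}Ae^{-nr_i^3/A}\le Ae^{-nr_k^3/A}.$$
The final bound is trivial when $nr_k^3<1$. If $zh<A_1r_0$, choose $k$ with $A_1r_k\le zh<2A_1r_k$. Otherwise the event in the theorem is empty. This proves the tail bound.

For the uniform rate, take $z$ to be a large multiple of $(\log n)^{1/3}$ on a grid of mesh at most $h$. Apply the Borel–Cantelli lemma, and use (2.1) between grid points. ∎

The next lemma is needed for Theorem 4.2. Its second part adapts the covering argument for Brownian cone points (Evans, 1985). We use the following result of Spitzer (1958): the exit time of standard planar Brownian motion from a wedge of angle $\alpha$ has finite moments of every positive order below $\pi/(2\alpha)$.

**Lemma A.3.** *For almost every path of $W$, all solutions of (3.1)–(3.3) have the same $\Theta$. For each solution, the closed sets $T_e=\{s:\langle Q(s),b_e\rangle=0\}$ are pairwise disjoint and Lebesgue null, and $N$ is the only flow of $\Theta$.*

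*Proof.* Take two solutions and put $R=Q^1-Q^2$. Then $R'=\Theta^2-\Theta^1$ is locally of bounded variation, and (3.2) gives
$$\langle R,dR'\rangle=\langle Q^1,d\Theta^2\rangle+\langle Q^2,d\Theta^1\rangle\ge0.$$
For $\chi=(1+\langle R,R\rangle)^{1/2}$, the product rule and the Cauchy–Schwarz inequality yield
$$d\chi'=\frac{\langle R,dR'\rangle}\chi+\frac{\chi^2\langle R',R'\rangle-\langle R,R'\rangle^2}{\chi^3}\,ds\ \ge\ \frac{\langle R',R'\rangle}{\chi^3}\,ds .$$
So $\chi$ is convex. By (3.3) it is constant, and hence $\Theta^1=\Theta^2$.

Since $\Theta$ is locally bounded, $s\in T_e$ implies that for some integer $L\ge|s|$,
$$\langle W(s+r)-W(s),b_e\rangle\ge-L|r|\qquad(|r|\le2). \tag{A.6}$$
For fixed $s$ this has probability zero, by the law of the iterated logarithm. By Fubini's theorem, $T_e$ is null.

Now fix $L$ and $e\ne e'$. The vectors $b_e,b_{e'}$ are linearly independent, so $Y=(\langle W,b_e\rangle,\langle W,b_{e'}\rangle)$ is a nondegenerate planar Brownian motion. Divide $[-L,L]$ into intervals $[s_-,s_+]$ of length $1/k$, and put $y=k^{-1/2+\eta}$ for a small $\eta>0$. Suppose that (A.6) holds for both edges at some $s\in[-L,L]$. By the Hölder continuity of $Y$, for all large $k$ one of the intervals satisfies, in both coordinates,
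$$Y(s_++r)-Y(s_+)+Lr>-y,\qquad Y(s_--r)-Y(s_-)+Lr>-y\qquad(0\le r\le1).$$

For a fixed interval, these two events are independent. The linear map that standardizes $Y$ takes the quadrant to a wedge of angle $\alpha<\pi$. Without the drift $Lr$, scaling, Markov's inequality and Spitzer's result bound each probability by $Ay^\beta$, for any $\beta\in(1,\pi/\alpha)$. The Cameron–Martin density of the drift has moments of all orders. By Hölder's inequality, the bound therefore holds with the drift for a smaller $\beta>1$.

Summing over the intervals gives at most $Ak^{1-(1-2\eta)\beta}$, which tends to zero for small $\eta$. By Fatou's lemma, almost surely no such $s$ exists. Thus the $T_e$ are disjoint.

Finally, any flow $N'$ of $\Theta$ satisfies $\sum_e\int\langle Q,b_e\rangle dN_e'=\int\langle Q,d\Theta\rangle=0$ on bounded intervals. So $N'_e$ is carried by $T_e$, and $b_eN_e'$ is the restriction of $d\Theta$ to $T_e$. Hence $N'=N$. ∎

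### The proof of Theorem 4.2

As in Groeneboom, Maathuis and Wellner (2008b), we obtain existence from a subsequential limit of the estimators. Every triple $(p,v,g)$ arises from a model satisfying (A1)–(A3), with $\phi_0$ linear near $t$. So fix such a model, take $t$ in the interior of $I_0$, and let $\hat J$ be a flow of $\hat\phi$. Define
$$\Theta_n(s)=\frac{\hat\phi(t+sh)-p}h,\qquad N_{n,e}(B)=\frac{\hat J_e(t+hB)}h,$$
$$W_n(s)=\frac1{h^2g(t)}\int_{(t,t+sh]}(\mathbf 1_D-p)\,d(\mathbb P_n-P)(c,D),$$
with the usual sign convention for $s<0$.

The central limit theorem for the local empirical process gives $W_n\to_dW$ locally uniformly (van der Vaart and Wellner, 1996, Section 2.11.3). By Theorem 4.1 and (2.1), on each bounded interval the supremum and variation of $\Theta_n$, and the mass of $N_n$, are $O_p(1)$. Hence $\Theta_n$ is tight in $L^1_{\rm loc}$, and $N_n$ is tight for vague convergence.

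*Step 1: multipliers.* Work on $\Omega_n$. Let $c_0<\dots<c_{k+1}$ be the monitoring times in $I_0$, with observed states $D_i$. Hold $\hat\phi(c_0)$ and $\hat\phi(c_{k+1})$ fixed. The intermediate values are positive and maximize the likelihood under the polyhedral constraints that successive differences lie in $K$.

For $w\in V$ we have $\langle w,\mathbf 1_D-p\rangle=w_D/p_D$. The Karush–Kuhn–Tucker theorem therefore gives $q_1,\dots,q_{k+1}\in V$ with
$$\langle q_i,b_e\rangle\ge0,\qquad\langle q_i,\hat\phi(c_i)-\hat\phi(c_{i-1})\rangle=0,\qquad q_{i+1}-q_i=\frac{p_{D_i}}{\hat\phi_{D_i}(c_i)}(\mathbf 1_{D_i}-p).$$
Choose the multipliers of least norm. Put $Q_n(s)=hq_i/g(t)$ when $t+sh\in[c_{i-1},c_i)$, and $Q_n=0$ otherwise. On any fixed bounded interval, with probability tending to one,
$$\langle Q_n,b_e\rangle\ge0,\qquad\int\langle Q_n(s-),b_e\rangle\,dN_{n,e}(s)=0, \tag{A.7}$$
and
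$$Q_n(s)-Q_n(0)=\frac1{h^2g(t)}\int_{(t,t+sh]}\frac{p_D}{\hat\phi_D(c)}(\mathbf 1_D-p)\,d\mathbb P_n(c,D).$$

Split $\mathbb P_n$ into $\mathbb P_n-P$ and $P$. On the range of integration, $p/\hat\phi-1$ has supremum and variation $O_p(h)$, and $\omega_n=O_p(h^2)$ by Lemma A.1. By (A.1), the first part is $W_n(s)+o_p(1)$. For the second part, use $\sum_Dp_D(\mathbf 1_D-p)=0$ to write
$$\sum_D\phi_{0D}\frac{p_D}{\hat\phi_D}(\mathbf 1_D-p)=-\sum_Du_D\frac{p_D}{\hat\phi_D}(\mathbf 1_D-p)=-u+O_p(h^2).$$
Thus, locally uniformly,
$$Q_n(s)=Q_n(0)+W_n(s)-\int_0^s\{\Theta_n(r)-vr\}\,dr+o_p(1). \tag{A.8}$$

*Step 2: tightness of $Q_n$.* Suppose that $\Delta=\Theta_n(s+L)-\Theta_n(s)$ satisfies $|\Delta-Lv|\le\gamma L/2$. Then $K$ contains the ball in $V$ of radius $\gamma L/2$ about $\Delta$. Since $\langle Q_n(s),\cdot\rangle\ge0$ on $K$, it follows that $\langle Q_n(s),\Delta\rangle\ge\gamma L|Q_n(s)|/2$. On the other hand, (A.7) gives
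$$\langle Q_n(s),\Delta\rangle=\int_{(s,s+L]}\langle Q_n(s)-Q_n(r-),d\Theta_n(r)\rangle,$$
and $\Theta_n$ has variation at most $AL$ there. Hence
$$|Q_n(s)|\le A\sup_{s\le r\le s+L}|Q_n(r)-Q_n(s)|. \tag{A.9}$$
For $s=0$ and large fixed $L$, Theorem 4.1 shows that the condition on $\Delta$ holds with probability close to one for large $n$. With (A.8), this gives $Q_n(0)=O_p(1)$. So $Q_n$ is tight in the Skorohod topology, with continuous limits.

*Step 3: the limit.* Let $(\Theta,N,Q,W)$ be a subsequential limit in law, realized as an almost sure limit by Skorohod's theorem. Take $\Theta$ right-continuous. Since $Q_n\to Q$ locally uniformly, (A.7) and (A.8) give (3.1) and (3.2). Also, $\Theta_n(s)\to\Theta(s)$ whenever $s$ is not an atom of $N$.

Put $U(s)=\Theta(s)-vs$. Theorem 4.1 gives
$$P\{|U(s)|>z\}\le Ae^{-z^3/A} \tag{A.10}$$
for all but countably many $s$, and then for all $s$ by right-continuity. The Borel–Cantelli lemma at the integers and (2.1) show that $U(s)=O(\log^{1/3}|s|)$ almost surely. For large $|s|$, the argument for (A.9) therefore applies to the limit with $L=\log|s|$. The oscillation of $W$ on $[s,s+1]$ is almost surely $O(\log^{1/2}|s|)$. Thus $Q(s)=O(\log^2|s|)$, and (3.3) holds.

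By Lemma A.3, the conditional law of $(\Theta,N)$ given $W$ is a point mass that does not depend on the subsequence. This proves existence, uniqueness and measurability, and also convergence of the whole sequence $(\Theta_n,N_n)$.

*Step 4: properties.* The triple $(\Theta(r+\cdot)-vr,\,N(r+\cdot),\,Q(r+\cdot))$ solves the system for $W(r+\cdot)-W(r)$. Hence $(U,N)$ is stationary. A fixed $s$ is then almost surely not an atom of $N$, which proves (b).

By (2.1) and (A.10), $\Phi_e$ is finite, and $\sum_e\Phi_eb_e=E\{\Theta(1)-\Theta(0)\}=v$. The shift of Brownian increments is ergodic, so
$$L^{-1}N_e(0,L]\to\Phi_e\quad\text{in }L^1\text{ as }L\to\infty. \tag{A.11}$$

For $\beta>0$, the triple $(\beta^{-1}\Theta(\beta\,\cdot),\,\beta^{-1}N(\beta\,\cdot),\,\beta^{-2}Q(\beta\,\cdot))$ solves the system for $\beta^{-2}W(\beta\,\cdot)$. This replaces $g$ by $\beta^3g$ and leaves $\Phi$ unchanged, which completes (a).

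Time reversal gives the solution $-\Theta((-s)-)$ for $W(-\cdot)$, so $\Theta(0)$ is symmetric. Off the closed null set $\bigcup_eT_e$, the function $\lambda(U)$ is affine with slope $-\lambda(v)\ne0$ on each of countably many intervals. For a null set $B\subset\mathbb R$, stationarity therefore gives
$$P\{\lambda(U(0))\in B\}=E\int_0^11\{\lambda(U(s))\in B\}\,ds=0 .$$
Together with (A.10), this proves (c). ∎

### The proof of Theorem 4.3

We have $\log\frac{x+y}2\ge\frac12\log x+\frac12\log y+\frac18(x-y)^2$ on $(0,1]^2$. Since $(\hat\phi+\tilde\phi_n)/2\in\mathcal P$, it follows that $\mathbb P_n(\hat\phi-\tilde\phi_n)^2\le4\kappa_n/n=o(h^2)$. Apply (A.1) on $\mathbb R$ to the functions $|\hat\phi_D-\tilde\phi_{nD}|$, whose variation is bounded by (2.1). As $g\phi_{0D}$ is bounded below on $I_1$, we get
$$\int_{I_1}|\hat\phi-\tilde\phi_n|=o(h)+O_p(n^{-1/2})=o_p(h). \tag{A.12}$$

Take $[a,b]$ in the interior of $I_0$. Let $\Theta_n^t,N_n^t$ be the processes of the preceding proof at the point $t$, with limit $(\Theta^t,N^t)$. The law of $N^t$ is a weak limit of laws that depend measurably on $t$, so $j^*$ is measurable. Also $j_e^*\le\rho(\phi_0')$, which is bounded on $I_1$.

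Define $\tilde\Theta_n^t,\tilde N_n^t$ in the same way from $\tilde\phi_n,\tilde J_n$. By (A.12) and Fubini's theorem, every subsequence has a further subsequence along which, for almost every $t\in[a,b]$, $\tilde\Theta_n^t-\Theta_n^t\to0$ in $L^1_{\rm loc}$ in probability. It suffices to work along this subsequence.

For such $t$, the measures $\tilde N_n^t$ are tight, because (2.1) bounds their mass on $[-L,L]$ by $A\int_{L<|s|<L+1}|\tilde\Theta_n^t|$. Any joint limit is a flow of $\Theta^t$, and so equals $N^t$. Thus, for fixed $L$,
$$\xi_n(t):=L^{-1}\tilde N^t_{n,e}(0,L]\to_dL^{-1}N_e^t(0,L].$$
By Fubini's theorem,
$$\tilde J_{n,e}(a,b+Lh]\ge\int_a^b\xi_n\,dt\ge J_e^*(a,b]-\int_a^b(j_e^*-\xi_n)_+\,dt .$$
The last integrand is bounded. Letting $n\to\infty$ and then $L\to\infty$, we see from (A.11) that the expectation of the last integral tends to zero. Apply this with a right endpoint $b'<b$, and let $b'\uparrow b$. We obtain $\tilde J_{n,e}(a,b]\ge J_e^*(a,b]-o_p(1)$ for every $e$.

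By Lemma A.2,
$$\sum_e\rho(b_e)\tilde J_{n,e}(a,b]=\rho(\tilde\phi_n(b)-\tilde\phi_n(a))\to\rho(\phi_0(b)-\phi_0(a))=\sum_e\rho(b_e)J_e^*(a,b].$$
All the weights $\rho(b_e)$ are positive, so the lower bounds imply convergence for each edge. ∎

For Theorem 4.4 we need continuity of $\mathcal F(J)$. Put $\|J-J'\|=\max_e\sup_t|J_e[0,t]-J'_e[0,t]|$.

**Lemma A.4.** *Assume (L), and let $J$ be an admissible flow with occupation function $\phi_0$. If the $J^n$ are admissible and $\|J^n-J\|\to0$, then $d_H(\mathcal F(J^n),\mathcal F(J))\to0$.*

*Proof.* The measure $\sum_eJ_e$ is the sum of the margins of $F_0$, so each $J_e$ has a density $j_e$. Members of $\mathcal F(J)$ have continuous margins, so weak convergence to them is uniform.

Any sequence of measures with flows $J^n$ has a weakly convergent subsequence on $\Gamma$, and the limit has flow $J$. This proves one half of the Hausdorff convergence. It also shows that $\mathcal F(J)$ is compact. It remains to approximate a fixed $\Lambda$ with flow $J$ by measures with flows $J^n$.

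Fix small $\eta,\delta>0$ with $\delta':=(d+1)\delta<\eta/2$. Let $\Lambda'$ be $(1-\eta)\Lambda$ restricted to $\{\eta\le t_1,\ t_d\le M-\eta\}$. For a route, let $B_k$ be the cell $(i\delta,(i+1)\delta]$ containing $t_k+k\delta$. The cells $B_1,\dots,B_d$ are strictly increasing. For an edge $e$ that ends at a state with $k$ elements, and a cell $B$, put
$$a_e(B)=\Lambda'\{e_k=e,\ B_k=B\}\le J_e(B-k\delta).$$

Weight each route by $\prod_k\min\{1,J^n_{e_k}(B_k)/a_{e_k}(B_k)\}$. Then redraw each $t_k$ from the normalized restriction of $J^n_{e_k}$ to $B_k$. The resulting measure $\Lambda_n'$ has flow at most $J^n$, and no time has moved by more than $\delta'$. The weighting removes mass at most $\sum_{e,B}\{a_e(B)-J_e^n(B)\}_+$. The upper limit of this sum as $n\to\infty$ is at most
$$\sum_e\max_{k\le d}\int|j_e(t-k\delta)-j_e(t)|\,dt,$$
which tends to zero with $\delta$.

We claim that, for small $\delta$ and large $n$, the occupation function of $\Lambda'_n$ is at most the occupation function $\phi^n$ of $J^n$. If a modified route is in $D$ at time $t$, then the original route either is in $D$ at $t$ or crosses an edge within $\delta'$ of $t$. The mass in $D$ at time $t$ is therefore at most
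$$(1-\eta)\phi_{0D}(t)+\sum_eJ_e[t-\delta',t+\delta'].$$
Since $\phi_0$ is bounded below on $[\eta/2,M-\eta/2]$ and $\phi^n\to\phi_0$ uniformly, the claim holds on that interval. Up to time $\eta/2$ all modified routes are in $\emptyset$, and $\phi^n_\emptyset$ is nonincreasing. From time $M-\eta/2$ they are all in $\boldsymbol D$, and $\phi^n_{\boldsymbol D}$ is nondecreasing. So the claim holds for every $t$.

By Lemma 3.1, the difference between $J^n$ and the flow of $\Lambda_n'$ is the flow of a measure of mass $1-\Lambda_n'(\Gamma)$. Adding this measure to $\Lambda_n'$ gives a probability measure with flow $J^n$. Its Prohorov distance from $\Lambda$, for the maximum norm on times, is at most $\delta'+1-\Lambda_n'(\Gamma)$. Let $n\to\infty$, then $\delta\downarrow0$, and then $\eta\downarrow0$. ∎

### The proof of Theorem 4.4

(a) Let $\mathcal J_n$ be the set of admissible flows whose log-likelihood is within $\kappa_n$ of the maximum. Then $\mathcal M_n(\kappa_n)=\bigcup_{J\in\mathcal J_n}\mathcal F(J)$. By Lemma A.4, it suffices to prove that
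$$\sup_{J\in\mathcal J_n}\|J-J^*\|\to0\quad\text{in probability}. \tag{A.13}$$

Fix $e$ and $0<a<b<M$. Increasing homeomorphisms of $[0,M]$ preserve admissibility, and they preserve the likelihood when also applied to the data. So the set of values $\{J_e(a,b]:J\in\mathcal J_n\}$ depends only on the ordered sequence of observed states and the positions of $a$ and $b$ among the $C_i$.

There are finitely many such patterns. For each, choose a flow that comes within $1/n$ of the supremum of $|J_e(a,b]-J_e^*(a,b]|$, and transport it by a piecewise linear change of time. This is a measurable choice. Theorem 4.3 therefore shows that $J_e(a,b]\to J_e^*(a,b]$ uniformly over $\mathcal J_n$.

At the endpoints, a flow with occupation function $\phi$ satisfies
$$\sum_eJ_e[0,a]=\rho(\phi(a)),\qquad\sum_eJ_e(b,M]=d-\rho(\phi(b)). \tag{A.14}$$
By Lemma A.2, these sums converge uniformly over $\mathcal J_n$, to limits that vanish as $a\downarrow0$ and $b\uparrow M$. The functions $J_e[0,t]$ are monotone and $J_e^*[0,t]$ is continuous, so (A.13) follows.

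(b) By Lemma A.2, almost surely every weak limit point of any sequence $F_n\in\mathcal M_n(\kappa_n)$ has occupation function $\phi_0$. Convergence to it is uniform, since its margins are continuous. Likewise $\mathcal I$ is compact. It therefore suffices to approximate a fixed $F\in\mathcal I$. Let $J$ be an admissible flow with $F\in\mathcal F(J)$, and take $\hat\phi$ to have an admissible flow $\hat J$.

Fix $I_0=[a,b]\subset(0,M)$. Form $\bar\phi$ by (A.2), with $m=h+|u(a)|+|u(b)|=O_p(h)$. With probability tending to one, (A.3) applies and gives $P\psi\le Am^3$. On $[a,b]$ write
$$\psi=\log(\hat\phi/\phi_0)-\log(\bar\phi/\phi_0).$$
The second term has supremum and variation $O_p(h)$. By (A.1), it contributes $O_p(hn^{-1/2})$ to $(\mathbb P_n-P)\psi$.

For the first term, divide $[a,b]$ into $O(1/h)$ intervals $B$ of length at most $h$. On $\Omega_n$, its supremum and variation on each $B$ have second moment at most $Ah^2$, by Theorem 4.1 and (2.1). Lemma A.1 gives $E\omega_n(B)^2\le Ah^4$. By (A.1) and the Cauchy–Schwarz inequality, the total contribution is $O_p(h^2)$. Hence
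$$l_n(\hat\phi)-l_n(\bar\phi)=n\mathbb P_n\psi=O_p(n^{1/3})=o_p(\kappa_n).$$

Define a flow $\bar J$ of $\bar\phi$ by using $\hat J$ outside $(a,b]$, $J$ on $(a+\ell,b-\ell]$, and any flow on the two remaining intervals. It is admissible by Lemma 3.1, and $\mathcal F(\bar J)\subset\mathcal M_n(\kappa_n)$ with probability tending to one. By (2.1) and (A.14),
$$\|\bar J-J\|\le2\{\rho(\phi_0(a))+d-\rho(\phi_0(b))\}+o_p(1).$$
Take $a$ near $0$ and $b$ near $M$, and apply Lemma A.4. ∎

### The proof of Corollary 4.1

(a) The first assertion follows from the definition of $\mathcal F^*$. Suppose that $j^0\ne j^*$ on a set of positive measure. Since $\sum_ej^0_e=\rho(\phi_0')=\sum_ej^*_e$, there are an edge $e=(D,D')$ and an interval $(a,b]$ with $\int_a^bj_e^0>J_e^*(a,b]$.

Divide $(a,b]$ into equal intervals $(s,t]$, and consider the rectangles $R=\{Z(s)=D,\ Z(t)=D'\}$. Ties have probability zero under $F_0$, so the sum of the $\mu_{F_0}(R)$ tends to $\int_a^bj_e^0$ as the mesh tends to zero. Hence one of the rectangles has $\mu_{F_0}(R)>J_e^*(s,t]$.

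Every route with lifetimes in $R$ crosses $e$ during $(s,t]$. Thus $\mu_F(R)\le J_e(s,t]$ for $F\in\mathcal F(J)$, and (A.13) completes the argument.

(b) The sine term integrates to zero in each of $x_1$ and $x_2$. By antisymmetry, it also integrates to zero over $[0,t]^2$. It therefore leaves $\phi_0$, and hence $j^*$, unchanged. It adds $aM^d/(2\pi)$ to $P(X_1<X_2)$. This probability is the total true flow of the edges that add $1$ to a state not containing $2$. So different values of $a$ give different true flows, and at most one of them equals $J^*$. ∎

### The proof of Corollary 4.2

Put $\delta(t)=F_0(t,t)$. Interchanging the two lifetimes fixes $\phi_0$, and by uniqueness in Theorem 4.2 it also fixes $j^*$. So each edge into $\{1,2\}$ has cumulative flow $\delta/2$, and each edge out of $\emptyset$ has cumulative flow $F_1-\delta/2$. The latter has total mass $1/2$, which with (A.13) proves the last assertion.

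For $F\in\mathcal F^*$ and $s\le t$, we have $F(s,t)\le F_1(s)$ and
$$F(s,t)=\delta(s)+\mu_F\{x_1\le s<x_2\le t\}\le\delta(s)+\tfrac12\{\delta(t)-\delta(s)\}.$$
To attain the bound, let $(t_1,t_2)$ be the quantile coupling of the distribution functions $2F_1-\delta$ and $\delta$, and choose $\sigma$ by an independent fair coin. This measure on $\Gamma$ has flow $J^*$, and its lifetime distribution satisfies
$$F(s,t)=\tfrac12\min\{2F_1(s)-\delta(s),\,\delta(t)\}+\tfrac12\delta(s),$$
which is the asserted limit. The case $s\ge t$ is symmetric. Now apply Theorem 4.4(a). ∎
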